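# An Exact Formula for the Optimal Regret Constant of Convex Lipschitz Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate loss is useful when small surrogate regret implies small target regret. We determine the best possible constant in this implication for every finite target loss. The optimum ranges over all convex 1-Lipschitz surrogates with scores in the unit ball of a Hilbert space, and over all randomized links. We prove that it equals the supremum of a ratio between two quantities attached to a stationary, label-driven Markov step. Stationary steps therefore form a complete method for proving lower bounds against such surrogates.

We also show that every such surrogate for $K$ labels can be replaced by a polyhedral surrogate on binary codewords. For a fixed regret constant and a fixed additive slack, the codewords have length $\mathcal O(\log K)$, and the constant grows by a factor of less than $1.79$.

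Finally, we determine the optimal constant for threshold classification on $n$ ordered points. At every fixed slack in $(0,1/2)$, it is $\Theta(\sqrt{\log n})$. Every surrogate that embeds this target loss has constant $\Omega(\log n)$.

## 1 Introduction

Discrete prediction problems are usually solved by minimizing a convex surrogate loss and passing the resulting score through a link function. Much of the theory asks how economical such a surrogate can be. One measure is the dimension of the score [Ramaswamy and Agarwal, 2016]. For $K$-class classification with rejection (CwR) at cost $c\le 1/2$, the binary encoded predictions (BEP) loss has dimension $\lceil\log_2K\rceil$ [Ramaswamy et al., 2018]. Cao et al. [2026] reduce this to a constant by placing the labels on the real line and estimating a location together with a quantile of its error. They also show that the embedding framework [Finocchiaro et al., 2024] does not always attain the smallest dimension.

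Dimension is only part of the cost. A loss that places $K$ labels on a line must be optimized very accurately before adjacent labels can be distinguished. This second cost is measured by the *regret constant*, the factor that converts surrogate regret into target regret once the scale of the surrogate is fixed. Its square enters the sample bound for stochastic gradient descent, and it can be exponentially large in structured prediction [Osokin et al., 2017]. Regret constants are known for many individual surrogates. To our knowledge, no characterization of the best constant over all convex surrogates is available.

In this work, we give one. Throughout, scores lie in a Hilbert unit ball, losses are convex and 1-Lipschitz, and links may be randomized.

In Section 3, we introduce *stationary witnesses*. A witness starts from partial information $X$ about a label $Y$. It produces a new state $X'$, which has the same joint law with $Y$, together with an extra signal $W$. Its *gain* is the value of $W$ for the target loss. Its *leak* measures how much $Y$ can move the mean of a bounded function of $(X',W)$, given $X$. In Section 4, we prove that

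$$\text{optimal regret constant}\;=\;\sup_{\text{witnesses}}\ \frac{\text{gain}}{\text{leak}}.$$

This is an equality for every finite target loss, every class of label distributions and every additive slack (Theorem 9). We also characterize the Bayes risks of convex Lipschitz losses (Theorem 7).

In Section 5, we show that the design of BEP is universal up to an additive slack. Binary codewords of logarithmic length lose only Grothendieck's constant (Theorem 12).

In Sections 6 and 7, we apply the formula to threshold classification on $n$ points. Table 1 summarizes the results. They show that the freedom to change $X$ into $X'$ is essential, and that the optimal surrogates lie outside the embedding framework.

| Quantity | Order | Result |
|---|---|---|
| Best lower bound from witnesses that keep $X$ fixed | $\mathcal O(1)$ | Proposition 17 |
| **Optimal regret constant** | $\Theta(\sqrt{\log n})$ | Theorem 14 |
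| Regret constant of any surrogate that embeds the target | $\Omega(\log n)$ | Theorem 16 |

Table 1: Threshold classification on $n$ points, at a fixed slack $\alpha\in(0,1/2)$.

**Related work.** Regret bounds for given surrogates are developed by Bartlett et al. [2006], Ciliberto et al. [2016], and Frongillo and Waggoner [2021], among others. Osokin et al. [2017] stress that such bounds must be normalized by the cost of optimization, and we follow this view. Gopalan et al. [2026] characterize the optimal rounding factor between two given losses through their entropies. Our Lemma 3 is a statement of that kind for regret. Our contribution is the optimization over the surrogate.

Two lines of work give lower bounds against general convex reductions. Feldman et al. [2017] derive them from statistical query lower bounds. Chornomaz et al. [2024] bound the dimension of such reductions by topological arguments. The closest exact counterpart of our formula concerns linear classifiers: margin complexity is equivalent to inverse discrepancy, by Grothendieck's inequality [Linial and Shraibman, 2009]. Thresholds have margin complexity $\Theta(\log n)$ [Forster et al., 2003], and our witness uses the harmonic kernel familiar from that bound.

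Our proof describes convex functions by finitely many values and inner products. This device comes from cyclic monotonicity [Rockafellar, 1966] and performance estimation [Drori and Teboulle, 2014, Taylor et al., 2017].

## 2 Preliminaries

Let $\mathcal Y=[K]$ with $K\ge2$, and let $\Delta^K$ be the simplex of distributions on $\mathcal Y$. The norm $\|\cdot\|$ is a Hilbert norm, and $[\![\cdot]\!]$ is the indicator of a statement. Random variables take finitely many values.

### 2.1 Surrogate Losses and the Regret Constant

A target loss is a function $\ell:\mathcal T\times\mathcal Y\to\mathbb R$ with $\mathcal T$ finite. Its risk, Bayes risk and regret are

$$R_\ell(t,p)=\mathbb E_{Y\sim p}\,\ell(t,Y),\qquad H_\ell(p)=\min_tR_\ell(t,p),\qquad \mathrm{Reg}_\ell(t,p)=R_\ell(t,p)-H_\ell(p).$$

Risk and regret extend linearly to distributions on $\mathcal T$. We use the same notation for surrogates.

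**Definition 1** (Normalized Surrogate). *A normalized surrogate consists of a nonempty closed convex subset $\mathcal C$ of the unit ball of a real Hilbert space, and convex 1-Lipschitz functions $L(\cdot,y)$ on that space, one for each $y\in\mathcal Y$. Its risk is minimized over $\mathcal C$. A link $\varphi$ maps $\mathcal C$ to distributions on $\mathcal T$.*

The minimum is attained by weak compactness. Any convex Lipschitz loss on a bounded domain can be normalized by rescaling the score and the loss.

**Definition 2** (Regret Constant). *Let $\mathcal P\subseteq\Delta^K$ be nonempty, let $\alpha\ge0$, and let $\rho>0$. A surrogate has an $(\alpha,\rho)$-guarantee on $\mathcal P$ if some link satisfies*

$$\mathrm{Reg}_\ell(\varphi(\theta),p)\le\alpha+\rho\,\mathrm{Reg}_L(\theta,p)\qquad\text{for all }\theta\in\mathcal C,\ p\in\mathcal P.\tag{1}$$

*The optimal regret constant $\rho_\alpha(\ell,\mathcal P)$ is the infimum of such $\rho$ over all normalized surrogates. We omit $\mathcal P$ when it is $\Delta^K$.*

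For $\alpha=0$, (1) is a linear regret bound. A positive slack $\alpha$ accommodates nonlinear bounds. Indeed, suppose $\ell$ takes values in $[0,1]$ and surrogate regret below $\epsilon$ forces target regret at most $\alpha$. Then (1) holds with $\rho=1/\epsilon$.

The normalization has an algorithmic meaning. With $m$ independent labels from $p\in\mathcal P$, averaged projected stochastic gradient descent has expected surrogate regret at most $2/\sqrt m$. Its expected target regret is therefore at most $\alpha+2\rho/\sqrt m$.

### 2.2 Jensen Gaps

A *prior* is a finitely supported distribution $\pi$ on $\Delta^K$. Write $\bar\pi\in\Delta^K$ for its mean. Its Jensen gap is

$$J_\ell(\pi)=H_\ell(\bar\pi)-\mathbb E_{p\sim\pi}H_\ell(p)\ge0,$$

and $J_L$ is defined in the same way. This is the value of learning $p$ in the sense of DeGroot [1962]. For a function $H$ on $\Delta^K$, we write $H(Y\mid X)$ for the expectation of $H$ at the conditional law of $Y$ given $X$.

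Jensen gaps let us eliminate the link.

**Lemma 3.** *A surrogate has an $(\alpha,\rho)$-guarantee on $\mathcal P$ if and only if $J_\ell(\pi)\le\alpha+\rho J_L(\pi)$ for every prior $\pi$ supported on $\mathcal P$.*

The proof is in Appendix A.

## 3 Lower Bounds through Stationary Witnesses

We first isolate the way in which convexity limits the value of information.

**Definition 4** (Step and Leak). *A step is a tuple of random variables $(Y,X,Z,\widetilde Z)$, with $Y\in\mathcal Y$, such that $\widetilde Z$ is independent of $Y$ given $X$. Its leak is*

$$\mathrm{leak}=\sup_\theta\ \mathbb E\,\Big\|\,\mathbb E\big[\theta(Z)-\theta(\widetilde Z)\,\big|\,X,Y\big]\Big\|,$$

*where $\theta$ ranges over maps from the values of $Z$ and $\widetilde Z$ into a Hilbert unit ball.*

The transition from $X$ to $Z$ may use the label, whereas the *blind copy* $\widetilde Z$ may not. The leak is small when no bounded score can distinguish the two in mean. The map $\theta$ does not receive $X$ as an argument, so one map must serve all starting states.

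**Lemma 5.** *For every normalized surrogate and every step, $H_L(Y\mid X)-H_L(Y\mid Z)\le\mathrm{leak}$.*

*Proof.* Let $\theta(z)\in\mathcal C$ minimize the risk conditional on $Z=z$. Choose it arbitrarily in $\mathcal C$ if this event has probability zero. The score $\mathbb E[\theta(\widetilde Z)\mid X,Y]$ lies in $\mathcal C$ and depends only on $X$. The Lipschitz property and Jensen's inequality give

$$
\begin{aligned}
H_L(Y\mid X)&\le\mathbb E\,L\big(\mathbb E[\theta(\widetilde Z)\mid X,Y],Y\big)\\
&\le\mathbb E\,L\big(\mathbb E[\theta(Z)\mid X,Y],Y\big)+\mathrm{leak}\\
&\le\mathbb E\,L(\theta(Z),Y)+\mathrm{leak}=H_L(Y\mid Z)+\mathrm{leak}.\qquad\square
\end{aligned}
$$

Lemma 5 does not yet bound the regret constant. A step may forget information that the surrogate values and the target does not. To exclude this, we require the step to restore the law from which it started.

**Definition 6** (Stationary Witness). *A witness is a step in which $Z=(X',W)$ and*

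$$(Y,X')\ \text{has the same law as}\ (Y,X).\tag{2}$$

*For a value $x$ of $X'$, let $\pi_x$ be the distribution of the posterior $\mathrm{Law}(Y\mid X',W)$ given $X'=x$. The gain of the witness is*

$$\mathrm{gain}_\alpha=\mathbb E\Big[\big(J_\ell(\pi_{X'})-\alpha\big)_+\,[\![\pi_{X'}\text{ is supported on }\mathcal P]\!]\Big].$$

Condition (2) says that, for each label, $X\to X'$ is one step of a stationary Markov chain. The chain need not be reversible. By (2) and Lemma 5, every normalized surrogate satisfies

$$\mathbb E\,J_L(\pi_{X'})=H_L(Y\mid X')-H_L(Y\mid Z)=H_L(Y\mid X)-H_L(Y\mid Z)\le\mathrm{leak}.\tag{3}$$

With Lemma 3, an $(\alpha,\rho)$-guarantee therefore implies $\mathrm{gain}_\alpha\le\rho\cdot\mathrm{leak}$.

## 4 The Optimal Regret Constant

We now show that the inequalities of Section 3 are the only restrictions on convex surrogates. The remaining proofs for this section are in Appendix B.

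### 4.1 Bayes Risks and Jensen Gaps of Convex Losses

Bayes risks of arbitrary losses are characterized by concavity, up to regularity at the boundary [Savage, 1971]. For normalized surrogates, Lemma 5 plays that role.

**Theorem 7.** *A function $H:\Delta^K\to\mathbb R$ is the Bayes risk of a normalized surrogate if and only if $H(Y\mid X)-H(Y\mid Z)\le\mathrm{leak}$ for every step.*

In loss design the Bayes risk is not prescribed. We only need its Jensen gaps to be large enough, and then only stationary steps matter.

**Theorem 8.** *Let $G$ be any nonnegative real function on priors. The following are equivalent.*

- *Some normalized surrogate satisfies $J_L(\pi)\ge G(\pi)$ for every prior $\pi$.*
- *Every witness satisfies $\mathbb E\,G(\pi_{X'})\le\mathrm{leak}$.*

*Proof sketch.* On finitely many distributions, a surrogate is described by its minimizers, values and subgradients. Convexity and optimality are linear inequalities in the values and in the inner products of these vectors. The multipliers of the convexity inequalities form one flow for each label, and these flows give the transition to $Z$. The multipliers of the optimality inequalities do not depend on the label, and they give the blind copy. Conservation of flow gives (2). A compactness argument then covers all distributions at once. $\square$

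### 4.2 The Formula

**Theorem 9** (Main Theorem). *For every finite target loss $\ell$, every nonempty $\mathcal P\subseteq\Delta^K$ and every $\alpha\ge0$,*

$$\rho_\alpha(\ell,\mathcal P)=\sup_{\text{witnesses}}\frac{\mathrm{gain}_\alpha}{\mathrm{leak}},$$

*with the convention $0/0=0$. If this value is positive and finite, a normalized surrogate attains it, possibly in infinite dimension.*

*Proof.* Fix $\rho>0$. Let $G(\pi)=(J_\ell(\pi)-\alpha)_+/\rho$ for priors supported on $\mathcal P$, and let $G(\pi)=0$ otherwise. By Lemma 3, an $(\alpha,\rho)$-guarantee is equivalent to $J_L\ge G$. By Theorem 8, such an $L$ exists exactly when $\mathrm{gain}_\alpha\le\rho\cdot\mathrm{leak}$ for every witness. $\square$

Up to a universal factor, both the Hilbert space and the blind copy can be removed from the formula. Define

$$\mathrm{leak}_1=\max_{f}\ \mathbb E\,\big|\,\mathbb E[f(Z)\mid X,Y]-\mathbb E[f(Z)\mid X]\,\big|,$$

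where $f$ takes values in $\{\pm1\}$. Let $K_G<1.79$ denote the real Grothendieck constant.

**Corollary 10.** *Let $\kappa=\sup\mathrm{gain}_\alpha/\mathrm{leak}_1$ over all $(Y,X,X',W)$ satisfying (2). Then*

$$\kappa/K_G\le\rho_\alpha(\ell,\mathcal P)\le2\kappa.$$

Thus a target has a good convex surrogate exactly when every stationary step with a substantial gain is detected by a two-coloring of its outcomes.

**Example 11.** The zero-one loss on $K$ classes has $\rho_0=1-1/K$. For the lower bound, let $X=X'$ be constant, let $W=Y$ be uniform, and let the blind copy use an independent uniform label. The gain is $1-1/K$ and the leak is at most $1$. For the upper bound, let $u_1,\dots,u_K$ be the unit vertices of a centered regular simplex. On their convex hull, the loss $L(\theta,y)=-\langle\theta,u_y\rangle$ has $J_L=\frac K{K-1}J_\ell$.

## 5 Binary Codewords of Logarithmic Length

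Theorem 9 places no bound on the dimension. At the price of an additive slack, the dimension can be made logarithmic in the number of labels. The proof is in Appendix C.

**Theorem 12.** *Suppose a normalized surrogate has an $(\alpha,\rho)$-guarantee on $\mathcal P$, and let $\xi>0$. For some*

$$d=\mathcal O\big((1+\rho/\xi)^4\log K\big),$$

*there are a set of codewords $\mathcal B\subseteq\{\pm1\}^d$ and a convex polyhedral loss $F$ on $\mathrm{conv}(\mathcal B)$ such that:*

- *$|F(\beta,y)-F(\beta',y)|\le\|\beta-\beta'\|_1/d$ for all $\beta,\beta',y$;*
- *$F$ has an $(\alpha+\xi,\,K_G\,\rho)$-guarantee on $\mathcal P$.*

*In the coordinates $\beta/\sqrt d$, the loss $F$ is normalized.*

**Remark 13** (Classification with Rejection). The factor $\log K$ cannot be removed, even for CwR. Let rejection cost $c\in(0,1/2]$. Represent label $t$ by $(e_t,-1)$ and rejection by $0$. The linear loss $c-\langle\theta,(e_y,1-c)\rangle$ reproduces the target on these points. Hence $\rho_0\le2$ for every $K$.

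Now consider a $d$-dimensional normalized surrogate with an $(\alpha,\rho)$-guarantee, where $\alpha<c$. Let $\theta_y$ minimize $L(\cdot,y)$. The uniform prior on the point masses at two labels $y,y'$ has $J_\ell=c$ and $J_L\le\|\theta_y-\theta_{y'}\|/2$. The points $\theta_y$ are therefore $2(c-\alpha)/\rho$-separated, and comparing volumes gives

$$K\le\big(1+\rho/(c-\alpha)\big)^d.$$

The constant dimension of Cao et al. [2026] thus necessarily comes with a regret constant polynomial in $K$.

## 6 The Optimal Regret Constant for Thresholds

We next consider the simplest prediction problem that depends on an order. Labels are pairs $y=(x,b)\in[n]\times\{\pm1\}$. Reports are thresholds $t\in\{\frac12,\frac32,\dots,n+\frac12\}$, and

$$\ell_n(t,(x,b))=[\![\,b\ne\mathrm{sign}(x-t)\,]\!].$$

A distribution is *noise-free* if some threshold has zero risk.

**Theorem 14.** *There is a universal constant $C$ such that, for all $n\ge2$ and $\alpha\in(0,1/2)$,*

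$$\frac{1/2-\alpha}{7}\Big\lfloor\sqrt{\log_2n}\Big\rfloor\ \le\ \rho_\alpha(\ell_n)\ \le\ \frac{C}{\alpha^2}\sqrt{\log_2n}.$$

*The lower bound also holds when the guarantee is required only on noise-free distributions.*

We describe both constructions here and complete the proofs in Appendix D.

### 6.1 A Cyclic Witness

Let $D=\lfloor\sqrt{\log_2n}\rfloor$ and $N=2^D$. Identify the first $N^D\le n$ points with the strings in $\{0,\dots,N-1\}^D$, in lexicographic order. Write $h_N=\sum_{j=1}^N1/j$. Draw the following independently:

- a uniform string $x$ and a uniform sign $b$, giving $Y=(x,b)$;
- a uniform level $I\in\{0,\dots,D\}$;
- an offset $\delta\in[N]$, with $\Pr(\delta=j)=1/(jh_N)$.

The state $X$ is the prefix $x_{\le I}$. If $I=0$, set $X'=x$ and let $W$ be constant. If $I\ge1$, set

$$X'=x_{<I},\qquad W=\begin{cases}x_I-b\delta,&\text{if this lies in }\{0,\dots,N-1\},\\(\star,b),&\text{otherwise}.\end{cases}\tag{4}$$

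The chain forgets one digit at a time, and each time it obtains a threshold that classifies $Y$ correctly. Such a move has leak $\mathcal O(1/\log N)$. When no digit remains, the chain reads all of $x$ again. That move has constant leak, but it occurs only with probability $1/(D+1)$. Balancing the two contributions under $D\log N\le\log n$ produces the square root.

### 6.2 A Two-stage Surrogate

Cao et al. [2026] give a location loss enough weight to hold its minimizer in place while a second term is optimized. We use this idea in the following form, in which the costs of the two stages add.

**Lemma 15.** *Let $\ell$ take values in $[0,1]$, and let $t_q$ be an optimal report for each $q\in\Delta^K$. Let $\psi$ map labels to vectors of norm at most $B$, and write $a_p=\mathbb E_{Y\sim p}\psi(Y)$. Let $r>0$. Suppose there are vectors $u_q$ and $v_p(y)$ with $\sup\|u_q\|\cdot\sup\|v_p(y)\|\le M$ such that:*

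1. *$0\le\langle u_q,v_p(y)\rangle\le\ell(t_q,y)$ for all $p,q,y$;*
2. *$\mathbb E_{Y\sim p}\langle u_q,v_p(Y)\rangle\ge R_\ell(t_q,p)-\alpha$ whenever $\|a_p-a_q\|\le r$.*

*Then $\rho_\alpha(\ell)\le M+3B^2/r^2$.*

For thresholds, we divide the binary expansion of $x$ into about $\sqrt{\log n}$ blocks of about $\sqrt{\log n}$ digits. The first stage estimates the mass of each prefix that ends at a block boundary. The second stage encodes the order of the digits within just one block. Each stage costs $\mathcal O_\alpha(\sqrt{\log n})$.

## 7 Embeddings and Local Witnesses Are Both Insufficient

Condition (2) lies between two simpler conditions. One imposes nothing on $Z$, and the other requires $X'=X$. Thresholds show that neither gives the optimal regret constant. The proofs are in Appendix E.

A surrogate *embeds* a target if each target report is represented by a score with the same losses, and that score is optimal exactly when the report is. Its Bayes risk then equals that of the target [Finocchiaro et al., 2024]. After normalization on a domain containing the embedded reports, it equals $H_\ell/s$ for some $s>0$. By Theorem 7, the smallest scale $s$ at which this Bayes risk is realizable is governed by all steps, including those that are not stationary.

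**Theorem 16.** *Let $\alpha\in[0,1/2)$. Suppose a normalized surrogate satisfies $H_L=H_{\ell_n}/s$ for some $s>0$, up to a linear function. If it has an $(\alpha,\rho)$-guarantee on the noise-free distributions, then*

$$\rho\ge(1-2\alpha)\frac{\ln n}{8}.$$

Cao et al. [2026] show that embeddings can be suboptimal in dimension. Theorems 14 and 16 show that, at a fixed slack in $(0,1/2)$, they can also be suboptimal in regret constant by an unbounded factor. This holds even with unlimited dimension.

For the other condition, call a witness *local* if both $Z$ and $\widetilde Z$ have first coordinate $X$. A local witness compares a reference distribution with its refinements, as is customary in statistical query lower bounds [Feldman, 2017].

**Proposition 17.** *For $\ell_n$ and $\alpha>0$, every local witness satisfies $\mathrm{gain}_\alpha\le\sqrt{1+1/\alpha}\cdot\mathrm{leak}$.*

No local witness can therefore show that $\rho_\alpha(\ell_n)$ grows with $n$.

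## 8 Conclusions

We determined the optimal regret constant of convex Lipschitz surrogates for every finite target loss, under Hilbert normalization and with randomized links. Stationary witnesses certify lower bounds arbitrarily close to the optimum. Up to an additive slack, binary codewords of logarithmic length attain the optimum within a universal factor. For thresholds at a fixed slack, the optimum is $\Theta(\sqrt{\log n})$.

Two limitations remain. The supremum ranges over witnesses of unbounded size, so the formula does not by itself give an efficient algorithm. Also, the compressed loss of Theorem 12 may have many affine pieces. Finding conditions under which a nearly optimal surrogate and its link can be evaluated efficiently is an open problem.

## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

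Y. Cao, H. Bao, and B. An. Toward minimal-dimensional convex calibrated surrogate losses for classification with rejection. *NeurIPS*, 2026.

B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

C. Ciliberto, L. Rosasco, and A. Rudi. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.

M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33, 1962.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

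J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *Journal of Machine Learning Research*, 25(63), 2024.

J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

P. Gopalan, M. Prabhakaran, and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

T. H. Gronwall. Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. *Mathematische Annalen*, 72, 1912.

N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18, 2009.

A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

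G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 2012.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17(14), 2016.

H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12, 2018.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 1966.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

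M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Standard Tools and Proof of Lemma 3

We use three published results.

- **Minimax** [Sion, 1958]. For a separately continuous biaffine function on a product of two convex sets, one of which is compact, the infimum and supremum can be exchanged.
- **Grothendieck's inequality** [Pisier, 2012]. A finite matrix of inner products $\langle g_i,\theta_j\rangle$ of unit-ball vectors is $K_G$ times a convex combination of rank-one sign matrices.
- **Bounded sine sums** [Gronwall, 1912]. For all $N$ and all real $\omega$, $\big|\sum_{j=1}^N\sin(j\omega)/j\big|\le2$.

*Proof of Lemma 3.* Assume (1), and let $\pi$ be a prior on $\mathcal P$. Let $\theta$ minimize $R_L(\cdot,\bar\pi)$. Averaging (1) over $\pi$ gives

$$J_\ell(\pi)\le\mathbb E_\pi\mathrm{Reg}_\ell(\varphi(\theta),p)\le\alpha+\rho J_L(\pi).$$

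Conversely, fix $\theta\in\mathcal C$. Let $\mu$ range over distributions on $\mathcal T$ and $\pi$ over priors on $\mathcal P$. By minimax,

$$\min_\mu\sup_\pi\mathbb E_\pi\big[\mathrm{Reg}_\ell(\mu,p)-\rho\,\mathrm{Reg}_L(\theta,p)\big]=\sup_\pi\big[J_\ell(\pi)-\rho\,\mathbb E_\pi\mathrm{Reg}_L(\theta,p)\big].$$

Since $\mathbb E_\pi\mathrm{Reg}_L(\theta,p)\ge J_L(\pi)$, the right side is at most $\alpha$. Let $\varphi(\theta)$ be a minimizing $\mu$. $\square$

## B Proofs for Section 4

### B.1 Helper Lemmas

Let $S\subseteq\Delta^K$. A *configuration* on $S$ consists of a vector $\theta_p$ for each $p\in S$, together with a vector $g_{p,y}$ and a number $\lambda_{p,y}$ whenever $p_y>0$. All vectors lie in a Hilbert unit ball. We require

$$\lambda_{q,y}\ge\lambda_{p,y}+\langle g_{p,y},\theta_q-\theta_p\rangle\qquad\text{whenever }p,q\in S\text{ and }p_y,q_y>0,\tag{5}$$

$$\sum_yp_y\langle g_{p,y},\theta_q-\theta_p\rangle\ge0\qquad\text{for all }p,q\in S.\tag{6}$$

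Its *value function* is $h(p)=\sum_yp_y\lambda_{p,y}$.

By (5), $|\lambda_{p,y}-\lambda_{q,y}|\le2$. Adding a constant depending on $y$ to all $\lambda_{p,y}$ preserves the constraints and adds a linear function to $h$. Up to such a shift, we may assume $|\lambda_{p,y}|\le2$.

**Lemma 18.** *The value function of a configuration on $\Delta^K$ is the Bayes risk of a normalized surrogate.*

*Proof.* Let $\mathcal C$ be the closed convex hull of the vectors $\theta_p$, and define

$$L(\theta,y)=\sup_{p:\,p_y>0}\big[\lambda_{p,y}+\langle g_{p,y},\theta-\theta_p\rangle\big].$$

This function is finite, convex and 1-Lipschitz. By (5), $L(\theta_p,y)=\lambda_{p,y}$ when $p_y>0$, so $R_L(\theta_p,p)=h(p)$. For $\theta\in\mathcal C$, (6) gives

$$R_L(\theta,p)\ge h(p)+\sum_yp_y\langle g_{p,y},\theta-\theta_p\rangle\ge h(p).\qquad\square$$

Now let $S$ be finite. The matrices $A_{(p,y),q}=\langle g_{p,y},\theta_q\rangle$ arising from unit-ball vectors form a compact convex set $\mathcal A$. Indeed, $\mathcal A$ is a projection of the set of positive semidefinite matrices with diagonal entries at most $1$. Constraints (5) and (6) are linear in $(\lambda,A)$. The set $\mathcal H_S$ of value functions is thus the sum of a nonempty compact convex set and the space of linear functions.

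For $c\in\mathbb R^S$ with $\sum_pc_p\,p=0$, define

$$V(c)=\max_{h\in\mathcal H_S}\sum_{p\in S}c_ph(p).$$

**Lemma 19.** *Let $S$ be finite, let $\sum_pc_p\,p=0$, and let $\epsilon>0$. There are a number $m>\max(1,\|c\|_\infty)$ and a step $(Y,P,Q,\widetilde Q)$, with $P,Q,\widetilde Q\in S$, such that*

$$\Pr(P=p,Y=y)=\frac{m\,p_y}{m|S|},\qquad\Pr(Q=q,Y=y)=\frac{(m-c_q)\,q_y}{m|S|},\qquad\mathrm{leak}\le\frac{V(c)+\epsilon}{m|S|}.$$

*Proof.* Give (5) the multiplier $f_y(p,q)\ge0$ and (6) the multiplier $w(p,q)\ge0$. Set $f_y(p,q)=0$ unless $p_y,q_y>0$. The coefficients of $\lambda$ in the Lagrangian vanish exactly when

$$\sum_qf_y(p,q)-\sum_qf_y(q,p)=c_p\,p_y\qquad\text{for all }p,y.\tag{7}$$

Such flows exist, because for each $y$ the numbers $c_pp_y$ sum to zero over $\{p:p_y>0\}$. Under (7), the Lagrangian equals

$$\Lambda(A;f,w)=\sum_{(p,y):\,p_y>0}\ \sum_q\big(p_y\,w(p,q)-f_y(p,q)\big)\big(A_{(p,y),q}-A_{(p,y),p}\big).$$

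Fix $A$. The maximization over $\lambda$ is a linear program whose dual is feasible. Its value is therefore $\inf_{f,w}\Lambda(A;f,w)$ over nonnegative $(f,w)$ satisfying (7). This includes the infeasible case, in which both values are $-\infty$. By minimax,

$$V(c)=\max_{A\in\mathcal A}\inf_{f,w}\Lambda=\inf_{f,w}\max_{A\in\mathcal A}\Lambda.$$

Choose $(f,w)$ with $\max_A\Lambda\le V(c)+\epsilon$.

The diagonal entries $f_y(p,p)$ and $w(p,p)$ affect neither (7) nor $\Lambda$. For a sufficiently large $m$, we can increase them so that

$$\sum_qf_y(p,q)=m\,p_y,\qquad\sum_qw(p,q)=m.$$

The terms $A_{(p,y),p}$ subtracted in $\Lambda$ now cancel. Maximizing over the vectors $g_{p,y}$ gives

$$\max_{A\in\mathcal A}\Lambda=\sup_{\|\theta_q\|\le1}\ \sum_{p,y}\Big\|\sum_q\big(f_y(p,q)-p_y\,w(p,q)\big)\theta_q\Big\|.\tag{8}$$

Let $P$ be uniform on $S$ and draw $Y\sim P$. Given $(P,Y)=(p,y)$, draw $Q=q$ with probability $f_y(p,q)/(mp_y)$. Independently, draw $\widetilde Q=q$ with probability $w(p,q)/m$.

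By (7), the inflow of label $y$ at $q$ is $(m-c_q)q_y$. This gives the stated law of $(Q,Y)$. The leak equals (8) divided by $m|S|$. $\square$

We also use the following compactness argument. Regard a configuration on $\Delta^K$ as the collection of all numbers $\lambda_{p,y}$ and all inner products among its vectors. Such a collection comes from unit-ball vectors exactly when every finite Gram submatrix is positive semidefinite with diagonal entries at most $1$. These conditions, like (5) and (6), are closed and each involves finitely many coordinates. Suppose each $\lambda_{p,y}$ is confined to a compact interval. By Tychonoff's theorem, any family of such conditions is then satisfiable whenever all of its finite subfamilies are.

### B.2 Proof of Theorem 7

Necessity is Lemma 5. For sufficiency, let $S$ be finite and contain all point masses $e_y$. We claim that the restriction of $H$ to $S$ belongs to $\mathcal H_S$.

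Otherwise, since $\mathcal H_S$ is closed and convex, some $c$ satisfies

$$\sum_pc_pH(p)>\sup_{h\in\mathcal H_S}\sum_pc_ph(p).$$

The set $\mathcal H_S$ is invariant under adding linear functions, so $\sum_pc_p\,p=0$. The step in Lemma 19 satisfies

$$H(Y\mid P)-H(Y\mid Q)=\frac{\sum_pc_pH(p)}{m|S|}.$$

For small $\epsilon$, this exceeds its leak, a contradiction.

Hence every such $S$ has a configuration with $h=H$. In that configuration, $|\lambda_{p,y}-H(e_y)|\le2$. Compactness gives a configuration on $\Delta^K$ with $h=H$, and Lemma 18 completes the proof. $\square$

### B.3 Proof of Theorem 8

The first condition implies the second by (3). Assume the second. By Lemma 18, we need a configuration on $\Delta^K$ with

$$h(\bar\pi)-\mathbb E_\pi h(p)\ge G(\pi)\qquad\text{for every prior }\pi.\tag{9}$$

Adding a linear function to $h$ does not affect (9), so we may require $|\lambda_{p,y}|\le2$. By compactness, it suffices to treat finitely many priors $\pi^1,\dots,\pi^k$ and a finite set $S$ containing their supports and means.

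For a probability vector $\mu$ on $[k]$, define

$$\mu^+_p=\sum_{i:\,\bar\pi^i=p}\mu_i,\qquad c_p=\mu^+_p-\sum_i\mu_i\pi^i(p).$$

Then $\sum_pc_p\,p=0$. By minimax, the $k$ inequalities (9) can be satisfied together if

$$V(c)\ge\sum_i\mu_iG(\pi^i)\qquad\text{for every }\mu.\tag{10}$$

Fix $\mu$ and $\epsilon>0$, and take the step $(Y,P,Q,\widetilde Q)$ from Lemma 19. We turn it into a witness whose state space is the disjoint union of $S$ and $[k]$. Each choice below uses fresh randomness.

- Given $P=p$, set $X=p$ with probability $(m-\mu_p^+)/m$. For each $i$ with $\bar\pi^i=p$, set $X=i$ with probability $\mu_i/m$.
- Given $Q=q$, set $X'=q$ with probability $(m-\mu_q^+)/(m-c_q)$. For each $i$, set $X'=i$ with probability $\mu_i\pi^i(q)/(m-c_q)$.
- Set $Z=(X',Q)$. Generate $\widetilde Z$ from $\widetilde Q$ by the same rule.

*Stationarity.* For $p\in S$, the events $\{X=p,Y=y\}$ and $\{X'=p,Y=y\}$ both have probability $(m-\mu_p^+)p_y/(m|S|)$. For $i\in[k]$,

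$$\Pr(X'=i,\ Q=q,\ Y=y)=\frac{\mu_i\,\pi^i(q)\,q_y}{m|S|}.\tag{11}$$

Summing over $q$ gives $\mu_i\bar\pi^i_y/(m|S|)=\Pr(X=i,Y=y)$. Thus (2) holds.

*Gain.* By (11), the prior associated with $X'=i$ is $\pi^i$ whenever $\mu_i>0$. Since $G\ge0$,

$$\mathbb E\,G(\pi_{X'})\ge\frac{\sum_i\mu_iG(\pi^i)}{m|S|}.$$

*Leak.* Given a unit-ball map $\theta$ on pairs, average $\theta(X',q)$ over the rule that draws $X'$ from $q$. The result is a unit-ball map of $q$ alone. Also, $X$ is independent of $(Y,Q,\widetilde Q)$ given $P$. The new leak is therefore at most that of the original step, which is at most $(V(c)+\epsilon)/(m|S|)$.

The hypothesis now gives $\sum_i\mu_iG(\pi^i)\le V(c)+\epsilon$. Letting $\epsilon\to0$ proves (10). $\square$

### B.4 Proof of Corollary 10

First draw $\widetilde Z$ from the law of $Z$ given $X$, independently of $Y$. The leak is then the supremum of $\sum\Gamma_{(x,y),z}\langle g_{x,y},\theta_z\rangle$ over unit-ball vectors, where

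$$\Gamma_{(x,y),z}=\Pr(x,y)\big(\Pr(z\mid x,y)-\Pr(z\mid x)\big).$$

The same supremum over signs is $\mathrm{leak}_1$. Grothendieck's inequality gives $\mathrm{leak}\le K_G\,\mathrm{leak}_1$. By Theorem 9, $\rho_\alpha\ge\kappa/K_G$.

Now take any blind copy and any sign function $f$. Put $U=\mathbb E[f(Z)\mid X,Y]$ and $\widetilde U=\mathbb E[f(\widetilde Z)\mid X]$. The triangle inequality and Jensen's inequality give

$$\mathbb E\big|U-\mathbb E[U\mid X]\big|\le2\,\mathbb E|U-\widetilde U|.$$

Hence $\mathrm{leak}_1\le2\,\mathrm{leak}$, and Theorem 9 gives $\rho_\alpha\le2\kappa$. $\square$

## C Proof of Theorem 12

Let $L$ be the given surrogate. Put $\epsilon=\min\{1,\xi/(8\rho)\}$ and $m=\lceil\epsilon^{-2}\rceil$.

*A finite set of scores.* Fix $\theta_\varnothing\in\mathcal C$. For each label sequence $s$ and label $y$, choose $g_{s,y}\in\partial L(\theta_s,y)$. Let $\theta_{sy}$ be the projection of $\theta_s-2g_{s,y}/\sqrt m$ onto $\mathcal C$. Let $\Sigma$ be the set of sequences of length less than $m$, so that $|\Sigma|\le K^m$.

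For labels $y_1,\dots,y_m$, write $s_j=(y_1,\dots,y_{j-1})$. Projection does not increase distances, and $\mathcal C$ has diameter at most $2$. Telescoping $\|\theta_{s_j}-\theta\|^2$, as in Zinkevich [2003], gives

$$\frac1m\sum_{j=1}^m\langle g_{s_j,y_j},\theta_{s_j}-\theta\rangle\le\frac2{\sqrt m}\le2\epsilon\qquad\text{for all }\theta\in\mathcal C.\tag{12}$$

*Codewords.* Apply Grothendieck's inequality to the matrix $\langle g_{s,y},\theta_{s'}\rangle$, where $s,s'\in\Sigma$. Sample $d$ rank-one sign matrices from the resulting convex combination. By Hoeffding's inequality and a union bound, for some

$$d=\mathcal O\big(\epsilon^{-2}\log(K|\Sigma|^2)\big)=\mathcal O(\epsilon^{-4}\log K),$$

there are $\gamma_{s,y},\beta_s\in\{\pm1\}^d$ such that

$$\Big|\tfrac{K_G}d\langle\gamma_{s,y},\beta_{s'}\rangle-\langle g_{s,y},\theta_{s'}\rangle\Big|\le\epsilon\qquad\text{for all }s,s',y.\tag{13}$$

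Let $\mathcal B=\{\beta_s:s\in\Sigma\}$ and define

$$F_0(\beta,y)=\max_{s\in\Sigma}\Big[L(\theta_s,y)+\tfrac{K_G}d\langle\gamma_{s,y},\beta-\beta_s\rangle\Big].$$

*The Bayes risk is nearly preserved.* Fix $p$ and draw $y_1,\dots,y_m$ independently from $p$. By (12) and convexity, some $s\in\Sigma$ has $R_L(\theta_s,p)\le H_L(p)+2\epsilon$. By (13) and the subgradient inequality, $F_0(\beta_s,y)\le L(\theta_s,y)+2\epsilon$. Hence $H_{F_0}(p)\le H_L(p)+4\epsilon$.

Conversely, let $\beta=\sum_s\nu_s\beta_s$ be a convex combination, and put $\theta=\sum_s\nu_s\theta_s$. By (13),

$$F_0(\beta,y_j)\ge L(\theta_{s_j},y_j)+\langle g_{s_j,y_j},\theta-\theta_{s_j}\rangle-2\epsilon.$$

Average over $j$ and take expectations. Since $y_j$ is independent of $s_j$, (12) gives $R_{F_0}(\beta,p)\ge H_L(p)-4\epsilon$.

It follows that $J_L\le J_{F_0}+8\epsilon$. The loss $F=F_0/K_G$ has the stated Lipschitz property, and on $\mathcal P$ it satisfies

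$$J_\ell\le\alpha+\xi+K_G\,\rho\,J_F.$$

Lemma 3 supplies the link. Finally, $\|v\|_1/d\le\|v\|/\sqrt d$, so $F$ is normalized in the coordinates $\beta/\sqrt d$. $\square$

## D Proofs for Section 6

### D.1 Lower Bound in Theorem 14

We analyze the construction of Section 6.1, taking $\mathcal P$ to be the noise-free distributions.

*Stationarity.* Both $X$ and $X'$ are prefixes of $x$. Each has a length that is uniform on $\{0,\dots,D\}$ and independent of $Y$. Hence (2) holds.

*Gain.* Condition on a value of $X'$ of length less than $D$. The sign $b$ is uniform and independent of $x$, so the Bayes risk is $1/2$.

If $W$ is a digit $w$, then $x_I>w$ when $b=+1$, and $x_I<w$ when $b=-1$. The threshold just before the first string with prefix $(X',w)$ has zero risk. If $W=(\star,b)$, the sign is known, and an extreme threshold has zero risk. All these posteriors are noise-free, and

$$\mathrm{gain}_\alpha=\frac D{D+1}\Big(\frac12-\alpha\Big).$$

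*Leak.* When $I=0$, let the blind copy use an independent uniform string. The contribution conditional on $I=0$ is at most $1$, because a random vector in the unit ball has mean deviation at most $1$.

When $I\ge1$, let $\tilde b$ be an independent uniform sign, and define

$$Z^\circ=\big(x_{<I},\ (x_I-b\delta)\bmod N\big),\qquad\widetilde Z=\big(x_{<I},\ (x_I-\tilde b\delta)\bmod N\big).$$

Given $I\ge1$, the event $Z\ne Z^\circ$ has probability $\mathbb E\delta/N=1/h_N$. Replacing $Z$ by $Z^\circ$ therefore changes the conditional contribution by at most $2/h_N$.

Fix $I$ and $x_{<I}$, and regard $\theta(x_{<I},\cdot)$ as a function on $\mathbb Z_N$. Then

$$\mathbb E\big[\theta(Z^\circ)-\theta(\widetilde Z)\mid X,Y\big]=\frac b{2h_N}\sum_{j=1}^N\frac{\theta(x_I-j)-\theta(x_I+j)}j.$$

Apart from the sign $b$, this is a convolution on $\mathbb Z_N$. Its Fourier multipliers have modulus

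$$\frac1{h_N}\Big|\sum_{j=1}^N\frac{\sin(2\pi kj/N)}j\Big|\le\frac2{h_N}.$$

The digit $x_I$ is uniform. By Parseval's identity and the Cauchy–Schwarz inequality, the expected norm is at most $2/h_N$. Each level $I\ge1$ thus contributes at most $4/h_N$ conditionally.

Since $h_N\ge\ln N=D\ln2$,

$$\mathrm{leak}\le\frac{1+4D/h_N}{D+1}\le\frac7{D+1}.$$

Theorem 9 gives $\rho_\alpha\ge(1/2-\alpha)D/7$. $\square$

### D.2 Proof of Lemma 15

On the closed convex hull of the points $z_q=(u_q,a_q,\|a_q\|^2)$, define

$$F\big((u,a,s),y\big)=\sup_{p\in\Delta^K}\langle u,v_p(y)\rangle+\frac{s-2\langle a,\psi(y)\rangle}{r^2}.$$

Evaluating the risk at $z_p$ and using condition 1 gives

$$H_F(p)\le H_\ell(p)-\|a_p\|^2/r^2.$$

For a lower bound on $H_F(p)$, keep only the term $v_p$ in the supremum. The resulting risk is affine in the score. At $z_q$ it equals

$$\mathbb E_{Y\sim p}\langle u_q,v_p(Y)\rangle+\frac{\|a_q-a_p\|^2}{r^2}-\frac{\|a_p\|^2}{r^2}.$$

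If $\|a_q-a_p\|\le r$, the first term is at least $H_\ell(p)-\alpha$ by condition 2. Otherwise, the first two terms sum to at least $1\ge H_\ell(p)$. Hence

$$H_F(p)\ge H_\ell(p)-\alpha-\|a_p\|^2/r^2.$$

The function $p\mapsto-\|a_p\|^2$ is concave, so the two bounds give $J_F\ge J_\ell-\alpha$.

It remains to normalize $F$. It is a sum of convex functions of three separate blocks. The products of radius $R_i$ and Lipschitz constant $G_i$ for these blocks are at most $M$, $2B^2/r^2$ and $B^2/r^2$. Discard any block with $R_iG_i=0$, and multiply the coordinates of each other block by $\sqrt{G_i/R_i}$. The total radius and the total Lipschitz constant are then both at most $\sqrt\sigma$, where $\sigma=M+3B^2/r^2$. After one more rescaling of the score, $F/\sigma$ is normalized. Lemma 3 gives $\rho_\alpha(\ell)\le\sigma$. $\square$

### D.3 Upper Bound in Theorem 14

Let $m=\lceil\sqrt{\log_2(2n+1)}\rceil$, $\tau=\alpha/5$ and $r=\tau/2$. Place the $n$ points and the $n+1$ thresholds, in increasing order, on distinct leaves of a complete $2^m$-ary tree of depth $m$. Identify each node with the set of leaves below it. For a node $A$, write $p(A)=\Pr_{(x,b)\sim p}(x\in A)$.

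Let $\psi(x,b)$ be the indicator vector of the nodes containing $x$. Then $B^2=m+1$ and $a_p=(p(A))_A$.

For a non-root node $A$ and $y=(x,b)$, set $e(A,y)=1$ in either of two cases:

- $x$ lies in a sibling to the left of $A$, and $b=+1$;
- $x$ lies in a sibling to the right of $A$, and $b=-1$.

Otherwise set $e(A,y)=0$. The paths to $x$ and $t$ separate exactly once, so

$$\ell_n(t,y)=\sum_{A\ni t,\ A\ne\mathrm{root}}e(A,y).\tag{14}$$

Among the $2^m$ children of a node, we use the dyadic intervals of lengths $1,2,\dots,2^{m-1}$. Each child lies in $m$ such intervals. The children strictly to one side of a given child form a disjoint union of at most $m$ of them.

*The vector $u_q$.* Let $A_q$ be the deepest node containing $t_q$ with $q(A_q)\ge4\tau$. It is an internal node, since the root has mass $1$ and the leaf of $t_q$ has mass $0$. Let $C_q$ be its child containing $t_q$, so that $q(C_q)<4\tau$. Let $S_q$ be a child of $A_q$ with the largest $q$-mass.

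The vector $u_q$ has three blocks.

1. The first indicates the non-root nodes on the path from the root to $A_q$, including $A_q$ if it is not the root.
2. The second indicates the $m$ dyadic intervals of children of $A_q$ that contain $C_q$.
3. The third is indexed by pairs of a node and a sign. It is zero if $S_q=C_q$. Otherwise it has a single $1$ at $(S_q,b_q)$, where $b_q=+1$ if $S_q$ is left of $C_q$, and $b_q=-1$ if it is right of $C_q$.

Thus $\|u_q\|^2\le3m$.

*The vector $v_p(y)$.* For an internal node $A\ni x$, let $A^x$ be its child containing $x$. Call $A$ *split* if $p(A)-p(A^x)\ge\tau$. These differences telescope along the path to $x$, so at most $1/\tau$ nodes on that path are split.

The three blocks of $v_p(y)$ are as follows.

1. Coordinate $A$ of the first block is $e(A,y)\,[\![p(A)\ge\tau]\!]$. The nodes with $e(A,y)=1$ are pairwise disjoint, so at most $1/\tau$ coordinates are nonzero.
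2. For each split node $A\ni x$, the second block indicates at most $m$ dyadic intervals that partition the children $C$ of $A$ with $e(C,y)=1$.
3. For each internal node $A\ni x$ that is not split, the third block has a $1$ at $(A^x,b)$.

Thus $\|v_p(y)\|^2\le3m/\tau$, and we may take $M=3m/\sqrt\tau$.

*Condition 1.* The first blocks contribute the sum of $e(A,y)[\![p(A)\ge\tau]\!]$ along the path to $A_q$. The other two blocks together contribute:

- $0=e(C_q,y)$, if $x\notin A_q$;
- $e(C_q,y)$, if $x\in A_q$ and $A_q$ is split;
- $e(C_q,y)\,[\![A_q^x=S_q]\!]$, if $x\in A_q$ and $A_q$ is not split.

The inner product is therefore a sum of some of the terms in (14) for $t=t_q$. This proves condition 1.

*Condition 2.* Suppose $\|a_p-a_q\|\le\tau/2$. Then $|p(A)-q(A)|\le\tau/2$ for every node. Every node on the path to $A_q$ has $p$-mass at least $3.5\tau$, so the first block omits none of these terms.

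Suppose also that $x\in A_q$ and $A_q$ is not split. Then $p(A_q^x)>2.5\tau$, while every other child of $A_q$ has $p$-mass below $\tau$. Consequently $q(A_q^x)>2\tau$, while every other child has $q$-mass below $1.5\tau$. Hence $A_q^x=S_q$.

The inner product thus contains every term of (14) down to $C_q$. It equals $\ell_n(t_q,y)$ unless $x\in C_q$. Since $p(C_q)<4.5\tau\le\alpha$, condition 2 holds.

Lemma 15 now gives

$$\rho_\alpha(\ell_n)\le\frac{3m}{\sqrt\tau}+\frac{12(m+1)}{\tau^2}=\mathcal O\big(\alpha^{-2}\sqrt{\log n}\big).\qquad\square$$

## E Proofs for Section 7

### E.1 Proof of Theorem 16

Use the transition (4) with a single digit taking $N=n$ values. That is, let $X=x$ and $Z=W$, with the blind copy of Appendix D.1. The calculations there give

$$H_{\ell_n}(Y\mid X)=\tfrac12,\qquad H_{\ell_n}(Y\mid Z)=0,\qquad\mathrm{leak}\le4/h_n.$$

Linear functions cancel in differences of conditional Bayes risks. Lemma 5 therefore gives $1/(2s)\le4/h_n$, so $s\ge(\ln n)/8$.

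The posteriors given $Z$ form a prior on noise-free distributions. For this prior, $J_{\ell_n}=1/2$ and $J_L=1/(2s)$. By Lemma 3, $1/2\le\alpha+\rho/(2s)$. Hence $\rho\ge(1-2\alpha)s$. $\square$

### E.2 Proof of Proposition 17

Condition on a value of $X$, and let $p$ be the conditional law of $Y$. Group the thresholds $t$ according to the integer

$$\big\lfloor\,p(\{(x,b):x<t\})/\alpha\,\big\rfloor.$$

There are at most $1+1/\alpha$ groups. The points between the extreme thresholds of any one group have $p$-mass below $\alpha$.

Let $w_j(y)$ be the minimum of $\ell_n(t,y)$ over group $j$. Then

$$\mathbb E_{Y\sim p}\,w_j(Y)\ge H_{\ell_n}(p)-\alpha,\qquad\|(w_j(y))_j\|\le\sqrt{1+1/\alpha}.$$

For each outcome $z$ whose first coordinate is this value of $X$, let $j(z)$ be the group of an optimal threshold given $Z=z$. Choose any nonempty group if $z$ has probability zero. Set $\theta(z)=e_{j(z)}$. Because the witness is local, these choices define a single map $\theta$ across all values of $X$.

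Using the conditional independence of $\widetilde Z$ and $Y$, we obtain

$$
\begin{aligned}
J_{\ell_n}(\pi_X)-\alpha&\le\mathbb E\big[w_{j(\widetilde Z)}(Y)-w_{j(Z)}(Y)\,\big|\,X\big]\\
&\le\sqrt{1+1/\alpha}\ \ \mathbb E\Big[\big\|\mathbb E[\theta(Z)-\theta(\widetilde Z)\mid X,Y]\big\|\ \Big|\ X\Big].
\end{aligned}
$$

Taking positive parts and averaging over $X$ completes the proof. $\square$
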